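\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bfP}{\mathbf P}
\newcommand{\bfE}{\mathbf E}
\newcommand{\Est}{\bar{\mathbb E}}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\dist}{\mathrm{dist}}

\title{\textbf{\Large The Optimal Delay for Detecting Clustered Change\\ in Large Hawkes Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
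We study online detection of a change on an unknown small cluster of a sparse Hawkes network whose size may be polynomial in the average run length. The candidate clusters may overlap in any way, and the post-change parameters are unknown. For every such problem we determine, to first order, the exact trade-off between the average run length and the detection delays. It is the value of a game in which the statistician distributes weight over \emph{sub-clusters}, each of which yields information at a rate given by a filtered intensity. A weighted scan of recursive CUSUM statistics attains this value, and no stopping time does better. The delay suggested by scanning whole clusters is optimal when they overlap little, but in general it can be too large by an arbitrary factor. For a motif planted in a Poisson network, we also find the optimal delay for naming the changed cluster, and we show exactly when naming is slower than detecting.}

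\section{INTRODUCTION}

Hawkes processes describe event streams on a network in which each event raises the rate of later events at neighboring nodes. They are a standard model for spike trains, earthquakes, trades and social media. In these systems the network is large, while an anomaly often begins on a handful of nodes.

Sequential change-point detection asks how soon an alarm can follow the anomaly if the average run length (ARL) before a false alarm must be at least $\gamma$. For one known change the answer is asymptotically $(\log\gamma)/I$, where $I$ is the Kullback--Leibler (KL) rate (Lorden, 1971; Lai, 1998). With a fixed number of streams, not knowing which of them changed costs nothing to first order (Fellouris and Sokolov, 2016; Tartakovsky, 2018). This fails when the number of streams grows. In that regime, Chan (2017) found the optimal delay for mean shifts in independent normal streams, building on Xie and Siegmund (2013).

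For Hawkes networks, Li et al.\ (2017) use a generalized likelihood ratio, and Wang et al.\ (2023) give a CUSUM procedure for known post-change parameters. Zhou et al.\ (2026) treat detection and localization in continuous space. Zhang, Wang and Xie (2022) formulate the problem studied here: the change occurs on one of $L$ candidate clusters, and a score statistic is scanned over them. Their analysis concerns false alarms, and their simulations show that the delay depends on how well the scanned clusters match the change. To our knowledge, neither the least possible delay in a large network nor the sets that should be scanned have been determined.

In this paper we determine both. Consider a stable network of bounded degree and any family $\Theta$ of changes $\theta$, each confined to a cluster $V_\theta$ of bounded size. We prove that the minimax delay is
\begin{equation}\label{eq:intro}
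(1+o(1))\ \inf_{w}\ \sup_{\theta\in\Theta}\ \min_{S\subset V_\theta}\ \frac{\log\gamma+\log(1/w_S)}{I_\theta(S)} .
\end{equation}
Here $w$ is a probability distribution on node sets. The rate $I_\theta(S)$ measures the information in the sub-cluster $S$ when the rest of the cluster is treated as hidden. More generally, we characterize all attainable profiles of delays $(d_\theta)_{\theta\in\Theta}$. No symmetry is assumed, and the nodes may be dependent both before and after the change. The formula shows that it can be optimal to ignore part of the changed cluster, because searching for that part costs more than it reveals.

The main work is the lower bound on the delay. It starts from the change of measure of Lai (1998) and from the truncated second moment method for combinatorial testing (Addario-Berry et al., 2010; Butucea and Ingster, 2013). Thresholds governed by substructures are known for planted subgraphs with independent edges (Mossel et al., 2023; Lee et al., 2025; Elimelech and Huleihel, 2025), and our use of duality follows Talagrand (2010). The new difficulty is that a Hawkes network has no product structure in space or time. We therefore have to control the correlation of two likelihood ratios at the exponential scale, uniformly over networks, and identify its rate.

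Section 2 collects facts about Hawkes processes, and Section 3 states the problem. Section 4 gives the procedure and the main theorems. Section 5 evaluates \eqref{eq:intro} in examples, and Section 6 concludes. Appendix A treats localization, and the other appendices contain the proofs.

\section{PRELIMINARIES}

Let $N_u$ be the counting measure of the events at node $u\in[M]$. We use the exponential kernel and choose the time unit so that its decay rate is one. Given base rates $\mu=(\mu_v)$ and a nonnegative influence matrix $A=(\alpha_{uv})$, the conditional intensity is
\begin{equation}\label{eq:intensity}
\lambda_v(s)=\mu_v+\sum_u\alpha_{uv}Z_u(s-),\qquad Z_u(s)=\int_{(-\infty,s]}e^{-(s-r)}N_u(dr).
\end{equation}
The state $Z$ is a Markov process, and $\bfP_z$ denotes the law started from $Z(0)=z$. In particular, $\bfP_0$ is the law with empty history.

Fix an integer $K\ge1$ and $\rho\in(0,1)$. We call $(\mu,A)$ \emph{regular} if $1/K\le\mu_v\le K$ for all $v$, and all row and column sums of $A^n$ are at most $K\rho^n$ for all $n\ge0$. This is a uniform version of stability. Throughout, $C$ denotes constants that depend only on $K$ and $\rho$, and any further dependence is displayed. We put $c=(1-\rho)/2$.

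We use the branching representation of Hawkes and Oakes (1974). A \emph{cascade} is a tree in which each event at $u$ has a Poisson$(\alpha_{uv})$ number of children at $v$, born after independent standard exponential delays. Under $\bfP_z$, the process is a union of independent cascades. Their roots at node $i$ form a Poisson process on $(0,\infty)$ of intensity $\mu_i+\zeta_ie^{-s}$, where $\zeta=A^\top z$. In the stationary process the roots have intensity $\mu_i$ on the whole line.

For a node set $S$, a time interval, and positive predictable locally integrable rates $\kappa$, write
\[
\calL_S(\kappa)=\exp\sum_{v\in S}\Big(\int\log\kappa_v\,dN_v-\int\kappa_v\,ds\Big),\qquad h(x,y)=x\log\frac xy-x+y .
\]
The following facts are standard (Br\'emaud, 1981). The intensity in a smaller filtration is the conditional expectation of the intensity. If $\lambda$ is the true intensity, then $\calL_S(\kappa)/\calL_S(\lambda)$ is a nonnegative local martingale. It is the likelihood ratio for replacing $\lambda$ by $\kappa$ on $S$ whenever the new process does not explode. The KL divergence of a law with intensities $\kappa$ from a law with intensities $\lambda$ is the mean of $\sum_v\int h(\kappa_v,\lambda_v)\,ds$ under the first law.

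Join $u$ and $v$ when $\alpha_{uv}+\alpha_{vu}>0$, and let $\dist$ be the graph distance. The distance to the empty set is infinite. For a random vector $Z$, put $|Z|_p=\max_u\|Z_u\|_{L^p}$. The constants in the next lemma do not depend on $M$.

\begin{lemma}\label{lem:cascade}
Let $(\mu,A)$ be regular, let $B,B'$ be sets of at most $2K(K+1)$ nodes, and let $p\ge2$ be an integer. Distances between laws are in total variation.
\begin{enumerate}
\item[(i)] $|Z(s)|_p\le C_p(1+e^{-cs}|Z(0)|_p)$. In the stationary process, $|Z(s)|_p\le C_p$.
\item[(ii)] The law of the events on $B$ after time $s$ is within $C(1+|Z(0)|_1)e^{-cs}$ of their stationary law. In the stationary process, the strong mixing coefficient between these events and the history up to time $0$ is at most $Ce^{-cs}$.
\item[(iii)] There are functions $H_u\ge0$, depending on $p$, with $\bbE H_u(Z)\le C_p(1+|Z|_p^p)$ for every random state $Z$, such that the following holds for all $\ell$. The $\bfP_z$-law of the events on $B$ in $(0,\ell]$ has a density with respect to their $\bfP_0$-law, and its $L^p$ norm is at most $e^{H_B(z)}$, where $H_B=\sum_{u\in B}H_u$.
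\item[(iv)] If $\dist(B,B')>D$, then under $\bfP_0$ the joint law of the events on $B$ and on $B'$ in $(0,\ell]$ is within $C\ell/D$ of the product of its marginals.
\item[(v)] Given $m,\delta>0$, the regular pairs can be split into at most $C(m,\delta)$ classes such that, in each class, the stationary laws of the events on $B$ in $(-m,1]$ are within $\delta$ of each other.
\end{enumerate}
\end{lemma}

Let $\xi$ be a function of the events on $B$ in a window of bounded length, with bounded stationary fourth moment. A covariance is at most a constant times the product of the $L^4$ norms and the square root of the mixing coefficient (Davydov, 1968). So by (ii), a sum of $n$ shifts of $\xi$, spaced at least one unit apart, has stationary variance $O(n)$, uniformly over regular pairs. We call this the \emph{uniform law of large numbers}.

\section{PROBLEM SETUP}

Before the change, the network follows a known regular pair $(\mu,A)$ whose graph has degrees at most $K$. It starts with empty history at time $0$. From now on, $\dist$, $\bfP_z$ and $H_B$ refer to this pair unless stated otherwise.

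A \emph{clustered change} $\theta$ consists of a cluster $V_\theta\subset[M]$ with $|V_\theta|\le K$ and a regular pair $(\mu^\theta,A^\theta)$ such that
\[
\mu^\theta_v=\mu_v\quad\text{unless } v\in V_\theta,\qquad \alpha^\theta_{uv}=\alpha_{uv}\quad\text{unless } u,v\in V_\theta .
\]
A change may create, remove or reweight edges, and the nodes of $V_\theta$ may be far apart before the change. Let $\Theta$ be any nonempty set of clustered changes. It may be infinite, which covers unknown post-change parameters.

Let $\lambda_v$ and $\lambda_v^\theta$ denote \eqref{eq:intensity}, computed from the observed events with the pre-change and post-change parameters. Under $\bbP_\infty$ the intensity is always $\lambda$. Under $\bbP_{\nu,\theta}$ it is $\lambda$ up to time $\nu$ and $\lambda^\theta$ afterwards. Unlike Zhang, Wang and Xie (2022), we do not erase the history at $\nu$, since in a large interacting network that would itself be a global change.

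Let $(\calH_s)$ be the observed filtration. For a stopping time $T$, the ARL and Lorden's expected detection delay are
\[
\ARL(T)=\bbE_\infty T,\qquad \EDD_\theta(T)=\sup_{\nu\ge0}\ \operatorname*{ess\,sup}\ \bbE_{\nu,\theta}\big[(T-\nu)^+\mid\calH_\nu\big].
\]
Given target delays $d=(d_\theta)_{\theta\in\Theta}$, we seek the largest ARL for which $\EDD_\theta(T)\le d_\theta$ can hold for all $\theta$.

\section{OPTIMAL SUB-CLUSTER SCAN PROCEDURE}

\subsection{Information in a Sub-Cluster}

For $S\subset[M]$, let $S^+=S\cup\{u:\alpha_{uv}>0\text{ for some }v\in S\}$. The events on $S^+$ determine $\lambda_v$ for $v\in S$. They need not determine $\lambda_v^\theta$, because a new edge may enter $S$ from elsewhere. Let $\Est_\theta$ denote expectation for the stationary post-change process. For $S\subset V_\theta$, define
\begin{equation}\label{eq:info}
\hat\lambda_v(s)=\Est_\theta\big[\lambda_v^\theta(s)\mid\text{events on $S^+$ before $s$}\big],\qquad
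I_\theta(S)=\sum_{v\in S}\Est_\theta\, h\big(\hat\lambda_v(0),\lambda_v(0)\big).
\end{equation}
Then $I_\theta(\emptyset)=0$, and $I_\theta(V_\theta)$ is the KL rate of the change. By Jensen's inequality, $I_\theta(S)$ is nondecreasing in $S$. By Lemma \ref{lem:cascade}(i), it is at most $C$.

Let $w$ range over probability vectors on the node sets of size at most $K$, including $\emptyset$. The quantity that governs the problem is
\begin{equation}\label{eq:game}
\Psi(d)=\max_w\ \inf_{\theta\in\Theta}\ \max_{S\subset V_\theta}\ \big\{d_\theta I_\theta(S)+\log w_S\big\}.
\end{equation}
The outer maximum is attained, by upper semicontinuity. Up to a factor $2^K$, the number $e^{\Psi(d)}$ equals $\max_w\inf_\theta\sum_{S\subset V_\theta}w_Se^{d_\theta I_\theta(S)}$, which is a linear program.

\subsection{Scan CUSUM Statistics}

A \emph{tilt} on $S$ with bound $a$ and memory $m$ is a family $\psi=(\psi_v)_{v\in S}$ in which $\psi_v(s)\in[-a,a]$ is a fixed measurable function of the events on $S^+$ in $(s-m,s)$, timed relative to $s$. Put
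\[
\Lambda^\psi(s,s')=\sum_{v\in S}\int_{(s,s']}\big[\psi_v(r)\,N_v(dr)-(e^{\psi_v(r)}-1)\lambda_v(r)\,dr\big].
\]
Under $\bbP_\infty$, the process $\exp\Lambda^\psi(s,\cdot)$ is a nonnegative supermartingale. The statistic $\Lambda^\psi$ is a nonlinear version of the score. Indeed, for the formal choice $\psi_v=\epsilon Z_u/\lambda_v$, its derivative at $\epsilon=0$ is the score for $\alpha_{uv}$.

Let $\lambda_v^{[m]}(s)$ be $\lambda_v(s)$ computed from the events in $(s-m,s)$ only. Let $\xi(\psi)$ be $\Lambda^\psi(0,1)$ with $\lambda$ replaced by $\lambda^{[m]}$. The next lemma says that a bounded number of tilts serves all changes at once, so that nothing has to be estimated online.

\begin{lemma}\label{lem:dict}
For every $\eta>0$ there are $a$, $m$ and $n_0$, depending only on $(\eta,K,\rho)$, with the following property. Every $S$ with $|S|\le K$ has a set $\calD_S$ of at most $n_0$ tilts with bound $a$ and memory $m$ such that
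\[
\max_{\psi\in\calD_S}\Est_\theta\,\xi(\psi)\ge I_\theta(S)-\eta\qquad\text{for every clustered change $\theta$ with }S\subset V_\theta .
\]
With $a$ fixed, $m$ may be taken arbitrarily large at the cost of increasing $n_0$.
\end{lemma}

At integer times, update $W_n^\psi=\max\{W_{n-1}^\psi,0\}+\Lambda^\psi(n-1,n)$, starting from $W_0^\psi=0$. Given weights $w$ and thresholds $b$ and $J$, the scan statistic and the stopping time are
\begin{align}
\Gamma_n&=\max_S\max_{\psi\in\calD_S}\big\{W_n^\psi+\log(w_S/n_0)\big\},\nonumber\\
T_b&=\inf\{n\ge1:\Gamma_n\ge b\}\wedge\inf\{s:\max_uZ_u(s)>J\}.\label{eq:stop}
\end{align}
Weighting parallel CUSUM statistics in this way is standard (Fellouris and Sokolov, 2016). The second alarm in \eqref{eq:stop} is a guard against the extreme histories that Lorden's criterion includes. With $L$ candidate clusters, at most $2^Kn_0L$ recursions are needed.

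\subsection{Performance and Optimality}

In the next two theorems, $\varepsilon>0$ is arbitrary, $t\ge t_0(\varepsilon,K,\rho)$, and
\begin{equation}\label{eq:regime}
1\le d_\theta\le t\quad\text{for all }\theta\in\Theta,\qquad \log M\le Kt .
\end{equation}
The number $t_0$ does not depend on the network or on $\Theta$.

\begin{theorem}\label{thm:upper}
There is a stopping time $T$ with $\EDD_\theta(T)\le d_\theta$ for all $\theta\in\Theta$ and
\[
\log\ARL(T)\ge\Psi(d)-\varepsilon t .
\]
If $\Psi(d)>\varepsilon t$, one can take $T=T_b$, with $w$ a maximizer in \eqref{eq:game}.
\end{theorem}

\begin{theorem}\label{thm:lower}
Every stopping time $T$ with $\EDD_\theta(T)\le d_\theta$ for all $\theta\in\Theta$ satisfies
\[
\log\ARL(T)\le\Psi(d)+\varepsilon t .
\]
This remains true if $\EDD_\theta(T)$ is replaced by the smaller delay $\sup_\nu\bbE_{\nu,\theta}[T-\nu\mid T>\nu]$ of Pollak (1985).
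\end{theorem}

Together these theorems give the whole first-order trade-off. Taking all $d_\theta$ equal gives the minimax delay. We read division by zero as $+\infty$.

\begin{theorem}\label{thm:minimax}
Let $\gamma\to\infty$, with the network and $\Theta$ depending on $\gamma$ in any way such that $\log M\le K\log\gamma$ and $\inf_\theta I_\theta(V_\theta)\ge1/K$. Then
\[
\inf_{T:\,\ARL(T)\ge\gamma}\ \sup_{\theta\in\Theta}\EDD_\theta(T)\ \sim\ d^*,\qquad
d^*=\inf_w\sup_{\theta\in\Theta}\min_{S\subset V_\theta}\frac{\log(\gamma/w_S)}{I_\theta(S)} .
\]
\end{theorem}

\begin{remark}
A change alters the event rates downstream of $V_\theta$, possibly at every node. Theorem \ref{thm:lower} shows that no use of these distant effects, and no way of pooling evidence across clusters, improves on the local scan \eqref{eq:stop} to first order.
\end{remark}

\section{EXAMPLES}

\subsection{Clusters with Bounded Overlap}

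Suppose that there are $L$ candidate clusters, that each node lies in at most $K$ of them, and that each carries one change, with KL rate $I$. Uniform weights on the clusters give $d^*\le\log(\gamma L)/I$.

Conversely, each nonempty set lies in at most $K$ clusters. So for any $w$ there is a cluster whose nonempty subsets have total weight at most $K/L$. Since $I_\theta(S)\le I$, this gives $d^*\ge\log(\gamma L/K)/I$. Hence
\begin{equation}\label{eq:bonf}
d^*\sim\frac{\log\gamma+\log L}{I},
\end{equation}
and scanning whole clusters is optimal.

\subsection{A Motif at an Unknown Place}\label{sec:motif}

Let $A=0$, and let all base rates equal a fixed constant. A \emph{motif} is a fixed regular pair on a finite set $V$. A subset $V_0\subset V$, possibly empty, is placed at known nodes. The other elements of $V$ are placed injectively anywhere else, and $\Theta$ is the set of all such placements.

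The rate \eqref{eq:info} does not depend on the placement. We write it as $I(S)$ for $S\subset V$, and assume $I(V)>0$. With $\phi(S)=|S\setminus V_0|$,
\begin{equation}\label{eq:motif}
d^*\sim\min_{S\subset V}\frac{\log\gamma+\phi(S)\log M}{I(S)} .
\end{equation}
For the upper bound, take $w_S$ proportional to $M^{-\phi(S)}$; the normalizing sum is at most $C$. For the lower bound, fix $w$ and let $\iota$ be a uniformly random placement. Then $\bbE\sum_{S\subset V}M^{\phi(S)}w_{\iota(S)}\le C$. So some placement has $w_{\iota(S)}\le CM^{-\phi(S)}$ for all $S$ at once.

For a numerical illustration, take the change in Case \emph{i} of Zhang, Wang and Xie (2022). All base rates are $1$, and a center begins to excite four leaves with $\alpha=0.2$. Suppose that the leaves $V_0$ are known and the center is not. The state $Z$ of the center has mean $1$ and second moment $3/2$. The bound $h(1+x,1)\le x^2/2$ for $x\ge0$ and Jensen's inequality give
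\[
I(V)\le 0.12,\qquad I(V_0)\ge4h(1.2,1)>0.075 .
\]
The whole-cluster value \eqref{eq:bonf} is therefore asymptotically at least $(\log\gamma+\log M)/0.12$, whereas $d^*\le(\log\gamma)/0.075$ for every $M$. Once $M\ge\gamma^{0.6}$, it is strictly better not to look for the center. The ratio of the two delays grows without bound with $\log M/\log\gamma$.

\section{CONCLUSION}

We have determined the first-order trade-off between run length and delay for every family of clustered changes in a sparse stable Hawkes network. The sets to be scanned are selected by the game \eqref{eq:game}, and they can be proper parts of the candidate clusters. The results are asymptotic, and our proof gives no practical bound on the number $n_0$ of tilts. Small explicit sets of tilts, growing clusters and unbounded degrees remain to be studied.

\appendix

\section{Extension: The Price of Change Localization}

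Zhang, Wang and Xie (2022) leave for future work the control of false discoveries when the change is localized. We settle a version of this question in the model of Section \ref{sec:motif}. A rule now reports one cluster $\hat V$ at its alarm time $T$. Its \emph{false localization probability} is
\[
\sup_{\nu,\theta}\ \bbP_{\nu,\theta}(T\ge\nu,\ \hat V\ne V_\theta).
\]

\begin{theorem}\label{thm:loc}
Let $\gamma\to\infty$ with $\log M/\log\gamma$ tending to a finite positive limit. Assume that $V_0\neq V$ and that $I(S)<I(V)$ whenever $V_0\subset S\subsetneq V$. Among rules with ARL at least $\gamma$ and false localization probability tending to zero, the optimal value of $\sup_\theta\EDD_\theta$ is asymptotic to
\[
d_{\rm loc}=\max\Big\{\frac{\log\gamma+\phi(V)\log M}{I(V)},\ \max_{V_0\subset S\subsetneq V}\frac{|V\setminus S|\log M}{I(V)-I(S)}\Big\}.
\]
This equals the minimum in \eqref{eq:motif} if $S=V$ attains that minimum, and is strictly larger otherwise.
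\end{theorem}

The star in Section \ref{sec:motif} satisfies the assumption. The childless events at its center are independent of all other events, so the leaves do not determine the state of the center, and Jensen's inequality is strict. Reliable localization can thus take an arbitrarily large multiple of the time needed for detection.

For a fixed number of streams, detection with isolation is studied by Nikiforov (1995) and, in sequential testing, by Chaudhuri and Fellouris (2022). The second term of $d_{\rm loc}$, and the thresholding used to attain it, parallel information-theoretic results on support recovery (Scarlett and Cevher, 2017).

\section{Proof of Lemma \ref{lem:cascade}}

\begin{proof}
Let $\bbE_i$ refer to one cascade $\calC$ rooted at node $i$ at time $0$. Let $|\calC|$ be its size, and put $m_p=\max_i\bbE_i|\calC|^p$. Let $n_{u,k}$ be its number of generation-$k$ events at $u$, and let $n_B$ be its total number of events on $B$.

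Apply the Mecke formula (Last and Penrose, 2017) along a line of descent of length $k$. The line has weight equal to the product of the corresponding entries of $A$. Given the line, the cascade is the union of $k+1$ independent ordinary cascades rooted on it. Minkowski's inequality then gives
\[
\bbE_i[n_{u,k}|\calC|^p]\le(A^k)_{iu}(k+1)^pm_p .
\]
Summing over $u$ and $k$ gives $m_{p+1}\le m_p\sum_kK\rho^k(k+1)^p$. Since $m_0=1$, we get $m_p\le C_p$. Summing over $i$ instead gives, for all integers $p\ge0$,
\begin{equation}\label{eq:spine}
\sum_i\bbE_i[n_{u,k}|\calC|^p]\le C_p(1-c)^k,\qquad\text{and hence}\qquad \sum_i\bbE_i[n_B|\calC|]\le C .
\end{equation}

(i) Let $\chi(s)\le|\calC|$ be the contribution of $\calC$ to $Z_u(s)$. The delays are independent of the tree, and a generation-$k$ event contributes $s^ke^{-s}/k!$ on average. So \eqref{eq:spine} gives
\begin{equation}\label{eq:decay}
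\sum_i\bbE_i\,\chi(s)^j\le C_je^{-cs},\qquad j\ge1 .
\end{equation}
Given $Z(0)=z$, the $j$th cumulant of $Z_u(s)-e^{-s}z_u$ is
\[
\sum_i\int_0^s(\mu_i+\zeta_ie^{-r})\,\bbE_i\chi(s-r)^j\,dr .
\]
For all $j\le p$ this is at most $C_p+\sum_i\beta_i\zeta_i$, with nonrandom $\beta_i\ge0$ and $\sum_i\beta_i\le C_pe^{-cs}$. The $p$th moment is a polynomial of degree $p$ in these cumulants, so it is at most $C_p(1+\sum_i\beta_i\zeta_i)^p$. Now use Minkowski's inequality and $|\zeta|_p\le K|z|_p$. The stationary case is the same, with roots of intensity $\mu_i$ on $(-\infty,s)$.

(ii) Couple the process with the stationary one by sharing the cascades whose roots arrive at rates $\mu_i$ after time $0$. Each event at $u$ after time $s$ contributes $1$ to $\int_s^\infty Z_u(r)\,dr$. So by \eqref{eq:decay}, the unshared cascades put on average at most $C(1+|Z(0)|_1)e^{-cs}$ events on $B$ after $s$. This proves the first claim. The second follows because the shared cascades are independent of the history up to $0$.

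(iii) Let $r_i(B)$ be the probability that a cascade rooted at $i$ meets $B$. The cascades that are rooted in $(0,\ell]$ and meet $B$ form a Poisson process. Passing from $\bfP_0$ to $\bfP_z$ multiplies its intensity by $1+x$, where $x=\zeta_ie^{-s}/\mu_i$ for a root at $(i,s)$. The logarithm of the $p$th moment of its likelihood ratio is therefore
\[
\sum_ir_i(B)\,\mu_i\int_0^\ell\big[(1+x)^p-1-px\big]\,ds\ \le\ C_p\sum_ir_i(B)(1+\zeta_i^p).
\]
Passing to the events on $B$ can only decrease this moment. Take $H_u(z)=C_p\sum_ir_i(\{u\})(1+\zeta_i^p)$, and note that $\sum_ir_i(\{u\})\le C$ by \eqref{eq:spine}.

(iv) A cascade that meets both sets has more than $D$ events. By \eqref{eq:spine}, the expected number of such cascades rooted in $(0,\ell]$ is at most $C\ell/D$. Using an independent copy of these cascades on $B$ makes the two configurations independent and keeps their marginals.

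(v) The \emph{shape} $\tau$ of a cascade is its rooted tree, with each event labeled by its node if that node is in $B$, and by $*$ otherwise. In the stationary process, the cascades of a shape with $n_B(\tau)\ge1$ arrive at some rate $c_\tau$. Given the shape, the law of the delays does not depend on $(\mu,A)$. Couple two processes by sharing cascades at rates $c_\tau\wedge c'_\tau$. The two window laws are then within
\[
(m+1)\sum_\tau n_B(\tau)\,|c_\tau-c'_\tau|
\]
of each other. By \eqref{eq:spine}, $\sum_\tau c_\tau n_B(\tau)|\tau|\le C$, so shapes of size greater than $k$ contribute at most $C(m+1)/k$. Choose $k$ to make this less than $\delta/2$. Only boundedly many rates $c_\tau$ remain, each in $[0,C]$. Rounding them to a fine grid defines the classes.
\end{proof}

\section{Proof of Lemma \ref{lem:dict}}

\begin{proof}
Fix $\theta$ and $S\subset V_\theta$. Intensities without an argument are evaluated at time $0$. All intensities are at least $1/K$ and have bounded stationary moments. For any tilt,
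\begin{equation}\label{eq:drift}
\Est_\theta\,\xi(\psi)=\sum_{v\in S}\Est_\theta\big[\psi_v\hat\lambda_v-(e^{\psi_v}-1)\lambda_v^{[m]}\big].
\end{equation}

\emph{Step 1: bounding the tilt.} The concave function $x\mapsto x\hat\lambda_v-(e^x-1)\lambda_v$ vanishes at $0$. Its maximum is $h(\hat\lambda_v,\lambda_v)$, attained at $\psi_v^*=\log(\hat\lambda_v/\lambda_v)$. Clipping $\psi_v^*$ to $[-a,a]$ therefore loses on average at most
\[
\Est_\theta\big[h(\hat\lambda_v,\lambda_v);\,|\psi_v^*|>a\big]\le Ce^{-a/2}.
\]
Fix $a$ so that the total loss is at most $\eta/4$.

\emph{Step 2: bounding the memory.} Let $B=S^+$, and let $\tilde\lambda_v(s)$ be the conditional mean of $\lambda_v^\theta(s)$ given the events on $B$ in $(s-m,s)$. We apply Lemma \ref{lem:cascade}(iii) to the post-change pair, with $p=2$.

Given the past of $B$, the law of the events on $B$ in $(0,m]$ is a mixture of the laws started from states $z$. The KL divergence is convex and is bounded by the logarithm of the second moment of the density. So the mean divergence of this conditional law from the law with empty history is at most $2\Est_\theta H_B(Z(0))\le C$. Let $\lambda^\bullet$ be the intensity of the latter law in the filtration of $B$. We have shown that
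\[
\sum_{v\in B}\int_0^m\Est_\theta\, h\big(\hat\lambda_v(s),\lambda_v^\bullet(s)\big)\,ds\le C .
\]
For $s\le m$, the variable $\lambda_v^\bullet(s)$ is a function of the events on $B$ in $(s-m,s)$. Among such functions, the conditional mean $\tilde\lambda_v(s)$ minimizes $\Est_\theta h(\hat\lambda_v(s),\cdot)$. Stationarity now gives $\Est_\theta h(\hat\lambda_v,\tilde\lambda_v)\le C/m$. Since $(x-y)^2\le2(x+y)h(x,y)$, we obtain
\[
\Est_\theta|\hat\lambda_v-\tilde\lambda_v|\le Cm^{-1/2}.
\]
We also have $\Est_\theta|\lambda_v-\lambda_v^{[m]}|\le Ce^{-m}$.

Let $\psi_v^\theta$ be $\log(\tilde\lambda_v/\lambda_v^{[m]})$ clipped to $[-a,a]$. Its difference from the clipped $\psi_v^*$ is bounded by $2a$ and tends to zero in $L^1$, hence in $L^2$, uniformly in $\theta$. By \eqref{eq:drift} and the Cauchy--Schwarz inequality, $\Est_\theta\,\xi(\psi^\theta)\ge I_\theta(S)-\eta/2$ for all $m\ge m_0(\eta,K,\rho)$.

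\emph{Step 3: finitely many tilts.} For every tilt, $\xi(\psi)$ is a function of the events on $B$ in $(-m,1]$, with stationary second moment at most $C(a)$. Within a class of Lemma \ref{lem:cascade}(v), its mean therefore varies by at most $C(a)\sqrt\delta$. Choose $\delta$ to make this at most $\eta/4$. Among the changes in a class whose cluster contains $S$, pick one, $\theta'$, for which $I_{\theta'}(S)$ is within $\eta/4$ of the supremum. The tilts $\psi^{\theta'}$, one for each class, form $\calD_S$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}
If $\Psi(d)\le\varepsilon t$, take $T\equiv1$. Otherwise let $w$ maximize \eqref{eq:game}. Every $\theta$ then has a set $S\subset V_\theta$ with
\begin{equation}\label{eq:cover}
d_\theta I_\theta(S)+\log w_S\ge\Psi(d),
\end{equation}
and in particular $d_\theta\ge\varepsilon t/C$. Let $\eta$ be small in terms of $\varepsilon$, and take the tilts of Lemma \ref{lem:dict}. Put $J=e^{\eta t}$ and $b=\Psi(d)-C_1\eta t$, where $C_1=C_1(K,\rho)$ is large.

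\emph{False alarms.} For each integer $k\ge0$, the process
\[
\sum_S\sum_{\psi\in\calD_S}\frac{w_S}{n_0}\exp\Lambda^\psi(k,\cdot)
\]
is a nonnegative $\bbP_\infty$-supermartingale with initial value at most $1$. It ever reaches $e^b$ with probability at most $e^{-b}$. Moreover, $W_n^\psi=\max_{k<n}\Lambda^\psi(k,n)$ and $\sup_{[k,k+1]}Z_u\le eZ_u(k+1)$. So for integer $x$, Lemma \ref{lem:cascade}(i) gives
\[
\bbP_\infty(T_b\le x)\le xe^{-b}+xMC_pJ^{-p}\le2xe^{-b}.
\]
The last step holds for a fixed large $p$ and all large $t$, because $b\le Ct$ and $\log M\le Kt$. Taking $x=\lfloor e^b/4\rfloor$ gives $\ARL(T_b)\ge x/2$, which is the required bound.

\emph{Delay.} Fix $\theta$, a set $S$ as in \eqref{eq:cover}, and $\psi\in\calD_S$ with $\Est_\theta\xi(\psi)\ge I_\theta(S)-\eta$. Work under $\bbP_{\nu,\theta}$, conditionally on $\calH_s$, where $s\ge\nu$ and $T_b>s$. Then $\max_uZ_u(s)\le J$. Put
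\[
k=\lceil s+2\eta t/c+m\rceil,\qquad n=\lfloor s+(1-\eta)d_\theta\rfloor,
\]
so that $n-k\ge d_\theta-C\eta t>0$.

By Lemma \ref{lem:cascade}(i) and (ii), after time $k-m$ the state has bounded moments, and the law of the events on $S^+$ is within $Ce^{-\eta t}$ of stationary. Replacing $\lambda$ by $\lambda^{[m]}$ changes $\Lambda^\psi(k,n)$ by at most $Ce^{a-m}t$ in $L^1$. We take $m$ so that this is at most $\eta^2t/2$. Markov's inequality and the uniform law of large numbers show that, for large $t$,
\[
\Lambda^\psi(k,n)\ge(n-k)(I_\theta(S)-\eta)-2\eta t\ge d_\theta I_\theta(S)-C\eta t
\]
with conditional probability at least $1-\eta$. On this event $\Gamma_n\ge b$, by \eqref{eq:cover} and the choice of $C_1$.

Apply this at the times $s=\nu+j(1-\eta)d_\theta$, $j\ge0$. We obtain
\[
\EDD_\theta(T_b)\le(1-\eta)d_\theta\sum_{j\ge0}\eta^j=d_\theta .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

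We cut time into blocks of length $\ell\ge1$ and replace the likelihood ratio of each block by a bounded function of that block alone.

Let $X$ denote the events in a block. Let $\lambda^\circ$ and $\lambda^{\theta,\circ}$ be the two intensities computed from $X$ only, as if the history were empty. Define
\[
F_\theta(X)=\frac{\calL_{V_\theta}(\lambda^{\theta,\circ})}{\calL_{V_\theta}(\lambda^\circ)},\qquad f_\theta=\frac{1+\min\{F_\theta,e^{\ell^2}\}}2 .
\]
These functions depend only on the events on $V_\theta^+$. Since $F_\theta$ is a likelihood ratio under $\bfP_0$, we have $\bfE_0f_\theta\le1$.

Suppose that $S\subset V_\theta$ and $R=V_\theta\setminus S$ satisfy $\dist(S,R)>2$. Then $V_\theta^+$ is the disjoint union of $S^+$ and $R^+$. For a configuration $x$ on $S^+$, put
\[
g_{\theta,S}(x)=\bfE_0\,f_\theta(x,X_{R^+}).
\]
Thus the events on $R^+$ are integrated out under their pre-change law. Both $f_\theta$ and $g_{\theta,S}$ take values in $[1/2,e^{\ell^2}]$.

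\begin{lemma}\label{lem:block}
The following bounds hold with constants that do not depend on $\ell$.
\begin{enumerate}
\item[(a)] Let a block follow the post-change dynamics, from a state with $|Z|_4\le C$. Its true likelihood ratio $\calL_{V_\theta}(\lambda^\theta)/\calL_{V_\theta}(\lambda)$ is at most $f_\theta(X)e^\Delta$, where $\Delta\ge0$ and $\bbE\Delta\le C$. Also $\bbE\log^+f_\theta(X)\le C\ell$.
\item[(b)] $\Est_\theta\log g_{\theta,S}(X)\le\ell I_\theta(S)+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the block be $(0,\ell]$. For $v\in V_\theta$, the differences $\lambda_v(s)-\lambda_v^\circ(s)$ and $\lambda_v^\theta(s)-\lambda_v^{\theta,\circ}(s)$ lie between $0$ and $Ke^{-s}\sum_{u\in V_\theta^+}Z_u(0)$. All intensities are at least $1/K$. So Lemma \ref{lem:cascade}(i) gives, for any $S\subset V_\theta$,
\begin{equation}\label{eq:reset}
\bbE\Big|\log\frac{\calL_S(\lambda)}{\calL_S(\lambda^\circ)}\Big|+\bbE\Big|\log\frac{\calL_S(\lambda^\theta)}{\calL_S(\lambda^{\theta,\circ})}\Big|\le C .
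\end{equation}
The same moment bounds give $\bbE(\log F_\theta)^2\le C\ell^2$. Hence $\bbE\log^+f_\theta\le C\ell$ and $\bbE(\log F_\theta-\ell^2)^+\le C$. Now combine \eqref{eq:reset} with
\[
\log F_\theta\le\log f_\theta+\log2+(\log F_\theta-\ell^2)^+ .
\]

(b) Let $G(x)=\bfE_0F_\theta(x,X_{R^+})$, so that $g_{\theta,S}\le(1+G)/2$. We claim that
\begin{equation}\label{eq:girs}
G=\calL_S(\kappa)/\calL_S(\lambda^\circ)
\end{equation}
for some positive rates $\kappa_v(s)$ that depend only on $x$ before time $s$.

Fix $x$, and let $F_s$ be $F_\theta(x,X_{R^+})$ computed on $(0,s]$. Write $F_s=F_s^SF_s^R$, according to whether the node $v$ of a factor lies in $S$ or in $R$. For $v\in R$, the denominator rate $\lambda_v^\circ$ involves only $R^+$, so it is the true $\bfP_0$-intensity. The numerator rate is a linear Hawkes intensity with a bounded deterministic input from $x$. Thus $F^R$ is the likelihood ratio martingale of a nonexplosive law $\tilde\bfP$, under which the event counts on $(0,\ell]$ have all moments. It follows that $G_s:=\bfE_0F_s=\tilde\bfE F_s^S$.

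Between the events of $x$, the process $F^S$ has derivative $-F^S\sum_{v\in S}(\lambda_v^{\theta,\circ}-\lambda_v^\circ)$. At an event of $x$ on $v\in S$, it is multiplied by $\lambda_v^{\theta,\circ}/\lambda_v^\circ$. For $v\in S$, the rate $\lambda_v^\circ$ depends only on $x$. All these terms are bounded by polynomials in the event counts, so we may take $\tilde\bfP$-expectations. We find that $G_s$ obeys the same two rules, with $\lambda_v^{\theta,\circ}(s)$ replaced by
\[
\kappa_v(s)=\frac{\bfE_0[F_{s-}\lambda_v^{\theta,\circ}(s)]}{\bfE_0F_{s-}} .
\]
This proves \eqref{eq:girs}.

In the stationary post-change process, $\hat\lambda$ is the intensity in the filtration of $S^+$. So $\calL_S(\kappa)/\calL_S(\hat\lambda)$ and $\calL_S(\lambda^\circ)/\calL_S(\hat\lambda)$ both have mean at most $1$. By \eqref{eq:girs}, so does $g_{\theta,S}\,\calL_S(\lambda^\circ)/\calL_S(\hat\lambda)$. Jensen's inequality and \eqref{eq:reset} give
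\[
\Est_\theta\log g_{\theta,S}\le\Est_\theta\log\frac{\calL_S(\hat\lambda)}{\calL_S(\lambda)}+C=\ell I_\theta(S)+C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We assume only the bound on Pollak's delay. Truncating $T$ at a constant preserves this bound. So we may assume that $T$ is bounded and that $\gamma=\bbE_\infty T$ is positive.

Fix a small $\eta\in(0,1/2)$. We choose an integer $p$, then $\ell$, then $D>2$, and finally $t$, each large in terms of $\eta$ and the earlier choices. Put $q=1-1/p$ and $n_\theta=\lceil(1+\eta)d_\theta/\ell\rceil$. Then $n_\theta\ell\le d_\theta+2\eta t\le2t$.

\emph{Step 1: the time of the change.} Let $s_0=(K+1)t/c$. On pairs consisting of a time $\sigma\ge0$ and a path, define the probability measures
\[
Q=\gamma^{-1}\mathbb I\{\sigma<T\}\,d\sigma\,d\bbP_\infty,\qquad
Q^\theta=\gamma^{-1}\mathbb I\{\sigma<T\}\,d\sigma\,d\bbP_{\sigma+s_0,\theta}.
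\]
Write $\nu=\sigma+s_0$ for the time of the change.

Let $\bar N_u=\bbE_\infty N_u(0,T]$. Since $\int_0^TZ_u\,ds\le N_u(0,T]$, optional stopping gives $\bar N\le\gamma\mu+A^\top\bar N$. Regularity implies $\bar N_u\le C\gamma$, so $Z_u(\sigma)$ has $Q$-mean at most $C$. The event $\{\max_uZ_u(\sigma)\le Me^t\}$ therefore has probability at least $1-Ce^{-t}$.

Let $P$ and $P^\theta$ be $Q$ and $Q^\theta$ conditioned on this event, and let $E$ be expectation under $P$. Given $\sigma$ and the history up to $\sigma$, the process keeps its original dynamics. By Lemma \ref{lem:cascade}(i) and the choice of $s_0$, the state has bounded moments of every order from time $\nu$ on.

Let $\mathcal A=\{T\le\nu+2t\}$. The definition of $Q$, and Markov's inequality for the delay, give
\begin{equation}\label{eq:test}
P(\mathcal A)\le\frac{2(s_0+2t)}\gamma,\qquad
P^\theta(T\le\nu+n_\theta\ell)\ge\frac\eta{1+\eta}-Ce^{-t}\ge\frac\eta2 .
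\end{equation}

\emph{Step 2: truncation.} Let $X_j$ be the $j$th block after $\nu$, and let $z_j$ be the state at its start. Let $H_\theta=H_{V_\theta^+}$ be given by Lemma \ref{lem:cascade}(iii) for the pre-change pair and the exponent $p$. Define
\[
Y_\theta=\prod_{j\le n_\theta}f_\theta(X_j)^q\,e^{-H_\theta(z_j)} .
\]
Let $L_\theta$ be the likelihood ratio of $P^\theta$ to $P$ up to time $\nu+n_\theta\ell$. By Lemma \ref{lem:block}(a),
\[
\log(L_\theta/Y_\theta)\le\sum_{j\le n_\theta}\Big(\Delta_j+\frac1p\log^+f_\theta(X_j)+H_\theta(z_j)\Big).
\]
The right side is nonnegative, and its $P^\theta$-mean is at most $(2t/\ell)(C\ell/p+C_p)$. For $p$ and then $\ell$ large, this is at most $\eta^2t/8$.

Let $\calG_\theta$ be the event that $L_\theta\le e^{\eta t}Y_\theta$ and that
\begin{equation}\label{eq:typ}
\prod_{j\le n_\theta}g_{\theta,S}(X_j)\le\exp\{n_\theta\ell I_\theta(S)+\eta t\}
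\end{equation}
for every $S\subset V_\theta$ with $\dist(S,V_\theta\setminus S)>D$.

The first condition fails with $P^\theta$-probability at most $\eta/8$. For the second, the first $\lceil\sqrt t\,\rceil$ blocks contribute $o(t)$ to the logarithm. By Lemma \ref{lem:cascade}(ii), the law of the other blocks on $S^+$ is within $o(1)$ of stationary. For large $\ell$ we also have $Cn_\theta\le\eta t/2$. So Lemma \ref{lem:block}(b) and the uniform law of large numbers show that \eqref{eq:typ} fails with probability $o(1)$, uniformly in $\theta$.

Thus $P^\theta(\calG_\theta^c)\le\eta/4$. By \eqref{eq:test} and a change of measure,
\begin{equation}\label{eq:first}
E[\mathbb I_{\mathcal A}Y_\theta\mathbb I_{\calG_\theta}]\ge\frac\eta4\,e^{-\eta t}.
\end{equation}

\emph{Step 3: the correlation of two changes.} Fix $\theta$ and $\theta'$. Link two nodes of $V_\theta$ if their distance is at most $D$. Let $R$ be the union of the resulting components that are at distance greater than $D$ from $V_{\theta'}$. Let $S=V_\theta\setminus R$. Then $\dist(R,S\cup V_{\theta'})>D$, and every node of $S$ is within distance $KD$ of $V_{\theta'}$. We claim that
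\begin{equation}\label{eq:pair}
E[Y_\theta\mathbb I_{\calG_\theta}Y_{\theta'}]\le\exp\{d_\theta I_\theta(S)+C\eta t\}.
\end{equation}

Put $e_j=\mathbb I\{j\le n_\theta\}$ and $e_j'=\mathbb I\{j\le n_{\theta'}\}$, and define
\[
\varphi_j=(f_\theta/g_{\theta,S})^{e_j}\,f_{\theta'}^{\,e_j'},\qquad H^{(j)}=e_jH_\theta+e_j'H_{\theta'} .
\]
By \eqref{eq:typ},
\begin{equation}\label{eq:prod}
Y_\theta\mathbb I_{\calG_\theta}Y_{\theta'}\le\exp\{n_\theta\ell I_\theta(S)+\eta t\}\prod_{j\le\max(n_\theta,n_{\theta'})}\varphi_j(X_j)^q\,e^{-H^{(j)}(z_j)} .
\end{equation}

Suppose for a moment that, under $\bfP_0$, the events on $R^+$ were independent of those on $(S\cup V_{\theta'})^+$. Integrating out $R^+$ would turn $f_\theta/g_{\theta,S}$ into $1$, so $\varphi_j$ would have mean at most $1$. Since $\varphi_j\le2e^{2\ell^2}$, Lemma \ref{lem:cascade}(iv) shows that in fact
\[
\bfE_0\varphi_j\le1+\frac{C\ell\, e^{2\ell^2}}{D-2}\le2
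\]
for large $D$. H\"older's inequality and Lemma \ref{lem:cascade}(iii) then give, for every state $z$,
\[
\bfE_z\varphi_j^q\le e^{H^{(j)}(z)}(\bfE_0\varphi_j)^q\le2e^{H^{(j)}(z)} .
\]
By the Markov property, the product in \eqref{eq:prod} has $P$-mean at most $2^{2t/\ell}\le e^{\eta t}$. This proves \eqref{eq:pair}.

\emph{Step 4: a least favorable prior.} By \eqref{eq:game}, every $w$ admits a $\theta$ with
\[
\sum_{S\subset V_\theta}w_Se^{d_\theta I_\theta(S)}<2^{K+1}e^{\Psi(d)} .
\]
This condition is open in $w$, and the simplex is compact, so finitely many $\theta$ suffice. The minimax theorem for matrix games gives a finitely supported probability $\pi$ on $\Theta$ such that
\begin{equation}\label{eq:dual}
\sum_{\theta:\,S\subset V_\theta}\pi_\theta\,e^{d_\theta I_\theta(S)}\le2^{K+1}e^{\Psi(d)}\qquad\text{for every }S .
\end{equation}

Let $Y=\sum_\theta\pi_\theta Y_\theta\mathbb I_{\calG_\theta}$. Fix $\theta'$. Since the degrees are bounded, only $C(D)$ sets $S$ can arise in Step 3. Group the changes $\theta$ according to this set, and apply \eqref{eq:pair} and \eqref{eq:dual}. Averaging over $\theta'$ gives
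\[
EY^2\le C(D)\,e^{\Psi(d)+C\eta t}.
\]
Finally, \eqref{eq:first}, the Cauchy--Schwarz inequality and \eqref{eq:test} give
\[
\frac{\eta^2}{16}\,e^{-2\eta t}\le(E[\mathbb I_{\mathcal A}Y])^2\le P(\mathcal A)\,EY^2\le\frac{C(D)\,t}\gamma\,e^{\Psi(d)+C\eta t}.
\]
Hence $\log\gamma\le\Psi(d)+C\eta t$ for large $t$. Taking $\eta\le\varepsilon/C$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
Write $\Psi(x)$ for the value of \eqref{eq:game} when all $d_\theta$ equal $x$. By the definitions, $\Psi(x)\ge\log\gamma$ for $x>d^*$, and $\Psi(x)<\log\gamma$ for $x<d^*$. Since $\log w_S\le0$, we also have $\Psi(rx)\ge r\Psi(x)$ for $r\ge1$. So for every $r>1$,
\[
\Psi(r^2d^*)\ge r\log\gamma,\qquad\Psi(r^{-2}d^*)\le r^{-1}\log\gamma .
\]
The bound $I_\theta(S)\le C$ gives $d^*\ge C^{-1}\log\gamma$, and uniform weights give $d^*\le C\log\gamma$. Hence \eqref{eq:regime} holds for both profiles with $t=Cr^2\log\gamma$. For $\varepsilon$ small in terms of $r$, Theorems \ref{thm:upper} and \ref{thm:lower} place the minimax delay between $r^{-2}d^*$ and $r^2d^*$ for all large $\gamma$. Let $r\downarrow1$.
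\end{proof}

\section{Proof of Theorem \ref{thm:loc}}

\begin{proof}
Let $d_1$ and $d_2$ be the two terms of $d_{\rm loc}$. Let $d_0\le d_1$ be the minimum in \eqref{eq:motif}. Adding $V_0$ to a set leaves $\phi$ unchanged and does not decrease $I$. So $x\ge d_2$ holds exactly when $S=V$ maximizes $xI(S)-\phi(S)\log M$. For such $x$, the conditions $x\ge d_0$ and $x\ge d_1$ are equivalent. Hence $d_{\rm loc}=\max\{d_0,d_2\}$.

If $d_0=d_1$, then $V$ is a maximizer at $x=d_0$, so $d_{\rm loc}=d_0$. Otherwise $d_{\rm loc}\ge d_1>d_0$. This proves the last assertion of the theorem.

\emph{Lower bound.} By \eqref{eq:motif}, the delay is at least $(1-o(1))d_0$. Suppose that along a subsequence it is at most $(1-2\varepsilon)d_2$. Let $S$ attain the maximum in $d_2$, and put $x=(1-\varepsilon)d_2$. By Markov's inequality, for every $\theta$,
\[
\bbP_{0,\theta}(T\le x,\ \hat V=V_\theta)\ge\varepsilon-o(1).
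\]

Fix a placement of $S$, and take a tilt $\psi$ on it whose drift \eqref{eq:drift} is at least $I(S)-\eta$. Let $Q$ have density $\exp\Lambda^\psi(0,x)$ with respect to $\bbP_\infty$. Let $\theta$ extend the placement. By the ergodic theorem for the fixed motif and the coupling in Lemma \ref{lem:cascade}(ii),
\[
\log\frac{d\bbP_{0,\theta}}{dQ}\Big|_{\calH_x}\le x\big(I(V)-I(S)+2\eta\big)
\]
with $\bbP_{0,\theta}$-probability tending to one. This probability is the same for all extensions $\theta$. For small $\eta$ and large $\gamma$, it follows that
\[
Q(T\le x,\ \hat V=V_\theta)\ge\frac\varepsilon2\,M^{-(1-\varepsilon/2)|V\setminus S|}.
\]
These events are disjoint for the $\binom{M-|S|}{|V\setminus S|}$ different clusters that extend the placement. Their probabilities sum to more than $1$ for large $M$, a contradiction.

\emph{Upper bound.} Since $A=0$, distinct nodes are at infinite distance, and $g_{\theta,S}$ is defined for every $S$. Fix $\varepsilon>0$, take $\eta$ small and $\ell$ large, and put $n=\lceil(1+\varepsilon)d_{\rm loc}/\ell\rceil$. At the end of each block, say that $\theta$ \emph{fires} if the products over the last $n$ blocks satisfy
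\[
\prod_jf_\theta(X_j)\ge\gamma^{1+\eta}M^{\phi(V)}
\quad\text{and}\quad
\prod_j\frac{f_\theta(X_j)}{g_{\theta,S}(X_j)}\ge M^{|V\setminus S|+\eta}\ \text{ for all }V_0\subset S\subsetneq V .
\]
Stop when some $\theta$ fires, and report $V_\theta$. Also stop, with an arbitrary report, when $\max_uZ_u>M^\eta$.

By Lemma \ref{lem:cascade}(i) with large $p$, the guard has probability at most $\gamma^{-2}$ per unit time, with or without a change. Under $\bbP_\infty$, the blocks are independent with law $\bfP_0$. So the probability that some $\theta$ fires at a given time is at most $\gamma^{-1-\eta}$. Hence the ARL exceeds $\gamma$ for large $\gamma$.

Lemma \ref{lem:block} gives $\Est_\theta\log f_\theta\ge\ell I(V)-C$ and $\Est_\theta\log g_{\theta,S}\le\ell I(S)+C$. Start from any post-change state below the guard, and wait a time $2\eta c^{-1}\log M$. By Lemma \ref{lem:cascade}(ii) and the uniform law of large numbers, the true $\theta$ fires after the next $n$ full blocks with probability $1-o(1)$. This takes time at most $(1+2\varepsilon)d_{\rm loc}$ in total. Iterating as in the proof of Theorem \ref{thm:upper} gives $\EDD_\theta\le(1+3\varepsilon)d_{\rm loc}$.

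It remains to bound the probability that a wrong cluster fires in $[\nu,\nu+(1+2\varepsilon)d_{\rm loc}]$. Let $V_{\theta'}\ne V_\theta$, and put $S=V_{\theta'}\cap V_\theta$ and $r=|V_{\theta'}\setminus V_\theta|\ge1$. Under $\bbP_{\nu,\theta}$, the nodes of $V_{\theta'}\setminus V_\theta$ are unchanged Poisson processes, independent of the events on $S$. So $\prod_jf_{\theta'}(X_j)/g_{\theta',S}(X_j)$ has mean $1$, and $\theta'$ fires at a given time with probability at most $M^{-r-\eta}$.

There are at most $CM^r$ such placements $\theta'$, and $O(\log M)$ relevant times. The false localization probability therefore tends to zero. Letting $\varepsilon\to0$ slowly completes the proof.
\end{proof}

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.} 38, 3063--3092.
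\item Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.
\item Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19, 2652--2688.
\item Chan, H. P. (2017). Optimal sequential detection in multi-stream data. \emph{Ann. Statist.} 45, 2736--2763.
\item Chaudhuri, A. and Fellouris, G. (2022). Joint sequential detection and isolation for dependent data streams. arXiv:2207.00120.
\item Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.
\item Elimelech, D. and Huleihel, W. (2025). Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.
\item Fellouris, G. and Sokolov, G. (2016). Second-order asymptotic optimality in multisensor sequential change detection. \emph{IEEE Trans. Inform. Theory} 62, 3662--3675.
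\item Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 493--503.
\item Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44, 2917--2929.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.
\item Li, S., Xie, Y., Farajtabar, M., Verma, A. and Song, L. (2017). Detecting changes in dynamic events over networks. \emph{IEEE Trans. Signal Inform. Process. Netw.} 3, 346--359.
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897--1908.
\item Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.
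\item Nikiforov, I. V. (1995). A generalized change detection problem. \emph{IEEE Trans. Inform. Theory} 41, 171--187.
\item Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 206--227.
\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory} 63, 593--620.
\item Talagrand, M. (2010). Are many small sets explicitly small? \emph{Proc. 42nd ACM Symposium on Theory of Computing}.
\item Tartakovsky, A. G. (2018). Asymptotically optimal quickest change detection in multistream data, Part 1: General stochastic models. arXiv:1807.08971.
\item Wang, H., Xie, L., Xie, Y., Cuozzo, A. and Mak, S. (2023). Sequential change-point detection for mutually exciting point processes. \emph{Technometrics} 65, 44--56.
\item Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. \emph{Ann. Statist.} 41, 670--692.
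\item Zhang, R., Wang, H. and Xie, Y. (2022). Online score statistics for detecting clustered change in network point processes. arXiv:2206.08453.
\item Zhou, W., Xie, L. and Zhu, S. (2026). Score-based change-point detection and region localization for spatio-temporal point processes. arXiv:2602.04798.
\end{list}}

\end{document}
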